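# Exact Type 2 Error Exponents for the Collinearity Test in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The collinearity test of Botev, Mathur, Moka and Penev divides the score of each omitted predictor by the norm of the Pearson residuals. We ask what this denominator costs under a fixed alternative, with $p$ predictors and sample size $n$. In logistic regression with bounded predictors it costs nothing: the Type 2 Error has the best possible exponent whenever $\ln p=o(n)$. In Poisson regression, optimality is lost when $\ln p$ is of order $(\ln n)^2$, because one large count can then hide the signal. We find the exact exponent throughout the range $\ln p=o(n)$, as the value of an $\ell_1$-constrained Kullback–Leibler problem. For the global null we locate two sharp phase transitions. With Gaussian predictors, even the logistic Type 2 Error decays only quasi-polynomially. Capping the denominator restores exponential decay in all these cases.

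**Keywords:** collinearity test, generalized linear models, high dimensions, Hodges–Lehmann optimality, large deviations

## 1 Introduction

The comparison of tests through the decay of their Type 2 Error at a fixed alternative goes back to Hodges and Lehmann [1]. Consider a generalized linear model (GLM) with predictors $X=[v_1,\dots,v_p]\in\mathbb R^{n\times p}$, coefficients $\beta^*$ and response $Y$. Given a hypothesized model $\mathcal S$, let $\mathcal A:=\{j\notin\mathcal S:\beta_j^*\ne0\}$. The problem is to test
$$H_0:\ \mathcal A=\emptyset\qquad\text{against}\qquad H_A:\ \mathcal A\neq\emptyset .$$

Botev et al. [2] reject $H_0$ when $T_n=\max_{j\notin\mathcal S}nR_j^2$ exceeds a critical value $q\approx2\ln p$. Here $R_j$ is the cosine between the Pearson residuals and the weighted, projected predictor $v_j$. For the Gaussian model they prove exponential decay of the Type 2 Error when $\ln p=o(n)$. They leave the logistic and Poisson models open.

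A cosine can be small because its numerator is small or because its denominator is large. Under the null hypothesis the residual norm in the denominator is close to $\sqrt n$ and plays no role. The purpose of this article is to determine its role under the alternative: *when is it easier for the data to inflate the denominator than to imitate the null?*

The scales can be guessed quickly. Imitating the null has log-probability of order $-n$. The numerator is of order $n$, so the test also accepts if a single residual reaches order $n/\sqrt q$. A Gaussian residual of this size has log-probability of order $-n^2/q$, which is negligible. For a Poisson residual the order is $-n\ln n/\sqrt q$, so the two mechanisms compete when $q\asymp(\ln n)^2$. We resolve this competition exactly. In doing so we settle the open problem of [2] for bounded designs, positively for logistic regression and negatively for Poisson regression.

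Three lines of earlier work are relevant.

The first concerns fixed dimension. General sufficient conditions for attaining the optimal exponent are given in [3, 4], and they have supported the view that this is a weak requirement [4]. Li, Liu and Ying [5] compute error exponents of likelihood-ratio tests, including tests between GLMs.

The second concerns Gaussian responses. Mukherjee and Sen [6] obtain minimax exponents for sparse testing with known variance. Truong and Zani [7] study large deviations of a single sample correlation.

The third concerns large observations. It is classical that a dominant term keeps a self-normalized sum bounded [8]. It is also known that stretched-exponential sums deviate through one or a few big jumps [9, 10]. We borrow both ideas, as well as the exponential tilting used in [2]. To our knowledge, the exponents and transitions that result from combining a tilt with a jump are new.

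Our results have two limitations. First, they describe very small error probabilities and say nothing about local power. Second, our fixed-design assumptions exclude categorical predictors from $\mathcal S$, other than an intercept. Categorical predictors outside $\mathcal S$ are allowed.

Section 2 gives the exponents. Section 3 compares the test with a capped version, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Type 2 Error of the Collinearity Test

Under $\mathbb P_\beta$, the $Y_i$ are independent with density $\exp(y\eta_i-b(\eta_i)+c(y))$, where $\eta(\beta)=X\beta$. We take $b(x)=\ln(1+e^x)$ (logistic) or $b(x)=e^x$ (Poisson), and write $\mathbb P:=\mathbb P_{\beta^*}$. The letter $\theta$ always denotes a vector in $\mathbb R^p$ supported on $\mathcal S$, and $\hat\theta$ is the maximum likelihood estimator (MLE) among such vectors.

Let $\mu_i(\beta):=b'(\eta_i(\beta))$ and $D(\theta):=\operatorname{diag}(b''(\eta_i(\theta)))^{1/2}$. Let $\Pi^\perp(\theta)$ project onto the orthogonal complement of $\operatorname{Span}\{D(\theta)X_{\mathcal S}\}$. Define
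$$U(\theta):=X^\top(Y-\mu(\theta)),\qquad r(\theta):=D(\theta)^{-1}(Y-\mu(\theta)),\qquad \tau_j(\theta):=\frac{\|\Pi^\perp(\theta)D(\theta)v_j\|}{\sqrt n}.$$
The score equation $U_{\mathcal S}(\hat\theta)=0$ puts the statistic of [2] in the form
$$T_n=\max_{j\notin\mathcal S}\frac{U_j(\hat\theta)^2}{\tau_j(\hat\theta)^2\,\|r(\hat\theta)\|^2}.\tag{1}$$
We set $T_n=0$ if the MLE does not exist or $r(\hat\theta)=0$.

Except in Theorem 4, the assumptions in the Appendix are in force. They require a bounded, nondegenerate design and an alternative separated from the null. They cover the critical value recommended in [2] whenever $p\to\infty$ and $\ln p=o(n)$.

Write $\mathrm{KL}(\beta,\beta'):=\mathbb E_\beta\ln(d\mathbb P_\beta/d\mathbb P_{\beta'})$. The benchmark is
$$K_n:=\inf_\theta \mathrm{KL}(\theta,\beta^*)\asymp n .$$
By Stein's argument (Lemma 3), no test with size bounded away from one has Type 2 Error below $\exp(-(1+o(1))K_n)$. We call a test *optimal* if it attains this bound. Omitted signal is measured by the weighted $\ell_1$ seminorm
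$$|\gamma|_\theta:=\sum_{j\notin\mathcal S}\tau_j(\theta)|\gamma_j| .$$

**Theorem 1 (Logistic regression)** *In the logistic model, $\ln\mathbb P[T_n\le q]\sim-K_n$. Moreover, for each fixed $R$,*
$$\ln\mathbb P[T_n\le q,\ \|\hat\theta\|\le R]\le\max_{\|\theta\|\le R}\Big\{-\mathrm{KL}(\theta,\beta^*)+\sqrt{nq}\,|\beta^*|_\theta\Big\}+O(q+\ln n).$$

This is the counterpart of [2, Theorem 3]. In the Gaussian notation used there, $K_n=\|\nu\|^2/2$ and $\sqrt n|\beta^*|_\theta=\Delta_n\|\nu\|$.

For Poisson regression the seminorm enters at first order. Put
$$N:=\frac n{\sqrt q},\qquad\lambda_n:=\frac{\ln N}{\sqrt q},\qquad\kappa(\theta):=\min_i\sqrt{\mu_i(\theta)},$$
and define
$$\mathcal E_n:=\inf_\theta\ \sup_{\beta:\ |\beta-\beta^*|_\theta\le\lambda_n\kappa(\theta)}\big\{\mathrm{KL}(\theta,\beta^*)-\mathrm{KL}(\theta,\beta)\big\}.\tag{2}$$
Let $\bar\theta$ minimize $\mathrm{KL}(\beta^*,\theta)$, and set
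$$\rho(\theta):=\max_{j\notin\mathcal S}\frac{|\langle v_j,\mu(\beta^*)-\mu(\theta)\rangle|}{n\tau_j(\theta)} .$$
The following is our main result.

**Theorem 2 (Exact exponent for Poisson regression)** *In the Poisson model,*
$$\ln\mathbb P[T_n\le q]\sim-\mathcal E_n,\qquad\mathcal E_n\asymp n\min\{1,\lambda_n\}.$$
*If $q/(\ln n)^2\to0$, then $\mathcal E_n\sim K_n$ and the test is optimal. If $q/(\ln n)^2\to\infty$, then*
$$\mathcal E_n\sim\kappa(\bar\theta)\,\rho(\bar\theta)\,\frac n{\sqrt q}\ln\frac n{\sqrt q}=o(n).$$

Formula (2) says that the test benefits from at most $\lambda_n\kappa(\theta)$ units of omitted $\ell_1$ mass. The proof exhibits samples that account for the exponent. In them, all responses but one follow the maximizing $\beta$, and one large count conceals the signal that remains in $\beta$.

***The global null.***

Suppose that $\mathcal S=\{1\}$ and $v_1=\mathbf 1$, and that the other predictors are centered with $\|v_j\|^2=n$. Then $R_j$ is the sample correlation of $v_j$ and $Y$, and (2) reduces to
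$$\mathcal E_n=\sum_i\mu_i(\beta^*)-\min\Big\{\sum_i\mu_i(\beta):\ \beta_1=\beta_1^*,\ \|\beta-\beta^*\|_1\le\lambda_n\Big\}.\tag{3}$$
In this setting we can also follow the loss
$$\Gamma_n:=K_n+\ln\mathbb P[T_n\le q]$$
before it reaches first order.

**Theorem 3 (Two phase transitions)** *For the Poisson global null, assume also that $|\mathcal A|$ is bounded and $\max_{j\in\mathcal A,\,l\ne j}|\langle v_j,v_l\rangle|=o(n)$. Let $\mu_0:=e^{\beta_1^*}$ and $t_n:=\sqrt q\,\|\beta^*_{\mathcal A}\|_1$, and suppose that $t_n/\ln n\to a\in[0,\infty]$. Then*
$$\begin{aligned}
\Gamma_n&\sim t_n\sqrt{n\mu_0}&&\text{if } a<1/2,\\
\Gamma_n&\sim \mu_0e^{t_n}=n^{a+o(1)}&&\text{if } 1/2<a<1,\\
\Gamma_n&\asymp n&&\text{if } a>1.
\end{aligned}$$
*The test is optimal if and only if $a\le1$.*

The first line has the form of the Gaussian second-order term in [2], now with a matching lower bound. With $q\approx2\ln p$, the transitions occur at
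$$\ln p\approx\frac{(\ln n)^2}{8\|\beta^*_{\mathcal A}\|_1^2}\qquad\text{and}\qquad\ln p\approx\frac{(\ln n)^2}{2\|\beta^*_{\mathcal A}\|_1^2}.$$

***Gaussian predictors.***

Theorem 1 needs bounded predictors. Without them, one misclassified point with an extreme predictor can produce an enormous Pearson residual.

**Theorem 4 (Quasi-polynomial decay)** *Consider the logistic model with $p$, $q>0$ and $\beta^*$ fixed, and $\mathcal A\neq\emptyset$. Let the rows $x_i$ of $X$ be iid $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Let $\bar\theta$ maximize the expected null log-likelihood, and assume $\omega^2:=\bar\theta^\top\Sigma\bar\theta>0$. Then, with the probability taken over $(X,Y)$,*
$$\ln\mathbb P[T_n\le q]\sim-\frac{2(\ln n)^2}{\omega^2}.$$

## 3 Comparison with a Capped Statistic

The losses above can be removed at no computational cost. Choose $L_n\to\infty$ with $qL_n=o(n)$, for example $L_n=\sqrt{n/q}$. Let $T_n^\circ$ be (1) with $\|r(\hat\theta)\|^2$ replaced by $\min\{\|r(\hat\theta)\|^2,\,nL_n\}$. Since $T_n^\circ\ge T_n$, the capped test rejects whenever the original test does.

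**Theorem 5 (Optimality of the capped test)** *In both the logistic and the Poisson model, $\mathbb P_\theta[T_n^\circ=T_n]\to1$ along every bounded sequence of null parameters, and*
$$\ln\mathbb P[T_n^\circ\le q]\sim-K_n .$$
*In the setting of Theorem 4, $\mathbb P[T_n^\circ\le q]\le e^{-cn}$ for some $c>0$ and all large $n$.*

For example, take Poisson regression with $q\asymp\ln p\asymp n^{1/5}$, which is within the range $(\ln p)^4=o(n)$ considered in [2]. The Type 2 Error is $\exp(-\Theta(n^{9/10}\ln n))$ without the cap and $\exp(-\Theta(n))$ with it.

## 4 Conclusion

The denominator of the collinearity statistic is asymptotically irrelevant under the null, yet it can determine the Type 2 Error. In Poisson regression it does so once $\ln p$ exceeds a multiple of $(\ln n)^2$, and the $\ell_1$ size of the omitted signal then becomes a first-order quantity. A cap removes the loss.

The precise size of $\Gamma_n$ at $a=1/2$ and $a=1$ remains open. So does the case of categorical null predictors, where quasi-separation is a further way for the test to fail.

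## Appendix A Technical Arguments

### Assumptions

There are constants $B$ and $\varepsilon_0>0$ such that the following hold for large $n$.

1. **Bounded Design.** The size $|\mathcal S|\ge1$ is fixed, $|X_{ij}|\le B$, and $\|\beta^*\|_1\le B$.
2. **Separation.** The vector $X\beta^*$ and each $v_j$ with $j\notin\mathcal S$ have squared distance at least $n/B$ from $\operatorname{Span}\{X_{\mathcal S}\}$.
3. **General Position.** For each $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and all unit vectors $u$, at most $\varepsilon n$ entries of $X_{\mathcal S}u$ lie in $(-\delta,\delta)$.
4. **Critical Value.** We have $q\to\infty$, $q=o(n)$ and $q\ge(2+\varepsilon_0)\ln p$.

### Preliminary facts

All statements below are for large $n$. Positive constants $c,C$ may depend on a fixed radius $R$, but not on $n$ or $j$. A coefficient vector is *bounded* if its $\ell_1$ norm is $O(1)$. A product law $Q$ from our exponential family is *regular* if its natural parameters are uniformly bounded.

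**(F1) Divergences.** We have $\mathrm{KL}(\beta,\beta')=\sum_id(\eta_i(\beta),\eta_i(\beta'))$, where $d(x,y):=b(y)-b(x)-(y-x)b'(x)$. On bounded sets $d(x,y)\asymp(x-y)^2$. For bounded $x$, convexity gives $d(x,y)\ge c|y|-C$. Also, $d(x,y)$ increases as $x$ moves away from $y$. Assumptions 1–3 therefore give $K_n\asymp n$.

Assumption 3 gives $\|X\theta\|_1\ge cn\|\theta\|$, and hence $\|X\theta\|^2\ge cn\|\theta\|^2$. Consequently, if $\beta$ and $\beta'_{\mathcal S^c}$ are bounded and $\mathrm{KL}(\beta,\beta')\le Cn$, then $\beta'$ is bounded. In particular, $\bar\theta$ exists and is bounded.

**(F2) Weights.** We have $n\tau_j(\theta)^2=\min_u\|D(\theta)(v_j-X_{\mathcal S}u)\|^2$, and $\ln b''$ is 1-Lipschitz. On any fixed ball, the $\tau_j$ therefore lie in $[c,C]$ and are uniformly Lipschitz.

**(F3) Location of the MLE.** Let $\theta$ be bounded. On the unit ball around $\theta$, the null log-likelihood has Hessian at most $-cnI$. Hence, if $\|U_{\mathcal S}(\theta)\|=o(n)$, then $\hat\theta$ exists and $\|\hat\theta-\theta\|\le C\|U_{\mathcal S}(\theta)\|/n$.

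**(F4) Maximal inequality.** Fix $\delta_0\in(0,1)$ with $(1-\delta_0)^2(2+\varepsilon_0)>2$. Let $Q$ be regular with mean $m$. Take at most $p$ vectors $w_j$ with bounded entries, and numbers $\sigma_j^2\ge\max\{cn,\operatorname{Var}_Q\langle w_j,Y\rangle\}$. With $Q$-probability tending to one,
$$|\langle w_j,Y-m\rangle|\le(1-\delta_0)\sqrt q\,\sigma_j\quad\text{for all }j.$$
Indeed, for $|x|\le\sqrt q$ the cumulant function of $\langle w_j,Y-m\rangle/\sigma_j$ is at most $x^2/2+C|x|^3/\sqrt n$. By the Chernoff bound, the failure probability is at most $2p\exp(-(1-\delta_0)^2q/2+o(q))\to0$.

**(F5) Change of measure.** If $Q$ is regular and $Q[F]\ge c$, then
$$\ln\mathbb P[F]\ge-\mathrm{KL}(Q,\mathbb P)-C\sqrt n .$$
This follows from Chebyshev's inequality, since $\ln(dQ/d\mathbb P)$ has variance $O(n)$ under $Q$.

Finally, let $\Psi(\beta):=\sum_ib(\eta_i(\beta))$ and
$$G(\theta,\gamma):=\mathrm{KL}(\theta,\beta^*)-\mathrm{KL}(\theta,\beta^*-\gamma)=\Psi(\beta^*)-\Psi(\beta^*-\gamma)-\langle X\gamma,\mu(\theta)\rangle .$$
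Direct substitution gives
$$\frac{d\mathbb P}{d\mathbb P_{\beta^*-\gamma}}=\exp\{-G(\theta,\gamma)+\langle\gamma,U(\theta)\rangle\},\tag{4}$$
$$G(\theta,\gamma)=\langle X\gamma,\mu(\beta^*)-\mu(\theta)\rangle-\mathrm{KL}(\beta^*,\beta^*-\gamma).\tag{5}$$
Four auxiliary lemmas are stated and proved at the end of the Appendix.

### Proof of Theorem 1

Apply Lemma 1 with $\gamma_\theta=\beta^*-\theta$ and $\Lambda=\infty$, so that $G(\theta,\gamma_\theta)=\mathrm{KL}(\theta,\beta^*)$. Under $\mathbb P_\theta$, the $r_i(\theta)^2$ are independent and bounded, with mean one. Since $\|r\|\le\sqrt n+(\|r\|^2-n)/(2\sqrt n)$, Hoeffding's lemma gives
$$\ln\mathbb E_\theta e^{t\|r(\theta)\|}\le t\sqrt n+Ct^2,\qquad t\ge0.$$
Taking $t=\sqrt q|\beta^*|_\theta$ proves the displayed bound of the theorem. Its right side is at most $-K_n+o(n)$. With Lemma 2(b), this gives $\ln\mathbb P[T_n\le q]\le-(1-o(1))K_n$. Lemma 3 gives the reverse inequality. ∎

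### Proof of Theorem 2

Let $e_n(\theta):=\sup\{G(\theta,\gamma):|\gamma|_\theta\le\lambda_n\kappa(\theta)\}$. Then $\mathcal E_n=\inf_\theta e_n(\theta)$ and $e_n(\theta)\le\mathrm{KL}(\theta,\beta^*)$, so $\mathcal E_n\le K_n$. Note that $\ln N\asymp\ln n$.

***The size of $\mathcal E_n$.***

We have $X_{\mathcal S}^\top\mu(\bar\theta)=X_{\mathcal S}^\top\mu(\beta^*)$. Hence (5) gives
$$e_n(\bar\theta)\le n\lambda_n\kappa(\bar\theta)\rho(\bar\theta).$$
Moreover $\rho(\bar\theta)\asymp1$, because Assumption 2 gives
$$cn\le\langle X(\beta^*-\bar\theta),\mu(\beta^*)-\mu(\bar\theta)\rangle\le n|\beta^*|_{\bar\theta}\,\rho(\bar\theta).$$

Fix $\delta\in(0,1]$. If $\|\theta-\bar\theta\|\ge\delta$, let $u:=(\bar\theta-\theta)/\|\bar\theta-\theta\|$. Integrating the Hessian of $\Psi$ along the segment from $\bar\theta$ to $\theta$ gives $\langle Xu,\mu(\bar\theta)-\mu(\theta)\rangle\ge c\delta n$. Taking $\gamma=hu$ in (5), we get
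$$e_n(\theta)\ge\max_{0\le h\le1}(ch\delta-Ch^2)n\ge c\delta^2n.$$

If $\|\theta-\bar\theta\|<\delta$, take $\gamma$ supported on an index attaining $\rho(\theta)$, with the appropriate sign and $|\gamma|_\theta=\min\{\lambda_n,\delta\}\kappa(\theta)$. Then (5) and (F2) give
$$e_n(\theta)\ge n\min\{\lambda_n,\delta\}\big(\kappa(\bar\theta)\rho(\bar\theta)-C\delta\big).$$

The constants do not depend on $\delta$. These bounds prove that $\mathcal E_n\asymp n\min\{1,\lambda_n\}$, and that $\mathcal E_n\sim n\lambda_n\kappa(\bar\theta)\rho(\bar\theta)$ when $\lambda_n\to0$. Since $n\lambda_n=N\ln N$ and $\sqrt n\ll N\ll n$, they also give
$$\sqrt n\ln n+N=o(\mathcal E_n).\tag{6}$$

Now fix $\varepsilon\in(0,1)$ and take $R$ from Lemma 2. The choice $\gamma=-\theta$ is always feasible, so $e_n(\theta)\ge(1-\varepsilon)K_n$ for $\|\theta\|\ge R$. Together with Lemma 2(c), this yields
$$\inf_{\|\theta\|\le R}e_n(\theta)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathcal E_n.\tag{7}$$
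If $\lambda_n\to\infty$, then $\gamma=\beta^*-\theta$ is eventually feasible for all $\|\theta\|\le R$. In that case $\mathcal E_n\ge(1-\varepsilon)K_n$, and so $\mathcal E_n\sim K_n$.

***Existence of a bounded maximizer.***

Let $\|\theta\|\le R$. If $\beta^*-\theta$ is feasible, it is a maximizer. Otherwise every feasible $\gamma$ has $|\gamma|_\theta\le|\beta^*|_\theta\le C$. If also $G(\theta,\gamma)\ge0=G(\theta,0)$, then $\mathrm{KL}(\theta,\beta^*-\gamma)\le Cn$, so $\gamma$ is bounded by (F1). Thus $e_n(\theta)$ is attained at some $\gamma_\theta$ with $\|\gamma_\theta\|_1\le C$.

***The upper bound on the probability.***

Put $\beta:=\beta^*-\gamma_\theta$. Since $\kappa(\theta)\|r(\theta)\|\le\|Y-\mu(\theta)\|$, feasibility gives
$$\sqrt q\,|\gamma_\theta|_\theta\,\|r(\theta)\|\le(\ln N)\big(\|Y-\mu(\beta)\|+C\sqrt n\big).$$
Lemma 1, followed by Lemma 4 with $t=\ln N$, shows that
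$$\ln\mathbb P[T_n\le q,\ \|\hat\theta\|\le R]\le-\mathcal E_n+C(\sqrt n\ln n+N).$$
By (6) and Lemma 2(b), $\ln\mathbb P[T_n\le q]\le-(1-\varepsilon-o(1))\mathcal E_n$.

***The lower bound on the probability.***

Take any sequence $\theta$ with $\|\theta\|\le R$. Write $\gamma=\gamma_\theta$, $\beta=\beta^*-\gamma$ and $\kappa=\kappa(\theta)$. The gradient of $G(\theta,\cdot)$ at $\gamma$ is
$$g:=X^\top(\mu(\beta)-\mu(\theta)).$$
By first-order optimality, $\gamma$ maximizes $\langle g,\cdot\rangle$ over the convex feasible set. Hence
$$g_{\mathcal S}=0,\qquad\langle g,\gamma\rangle=n\lambda_n\kappa\varrho,\qquad\text{where }\varrho:=\max_{j\notin\mathcal S}\frac{|g_j|}{n\tau_j(\theta)}\le C.$$
Taking the $\mathbb P_\beta$-expectation of the logarithm of (4) gives
$$e_n(\theta)=\mathrm{KL}(\beta,\beta^*)+\kappa\varrho N\ln N.\tag{8}$$
We realize the first term by a tilt and the second by a single count.

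Choose $i_0$ with $\mu_{i_0}(\theta)=\kappa^2$. Draw $Y$ from $\mathbb P_\beta$ and overwrite $Y_{i_0}$ by an integer $M$, where $M\to\infty$ and $M=o(n)$. By (F4), with probability tending to one, the modified sample satisfies
$$|U_j(\theta)-g_j|\le C(\sqrt{nq}+M)\quad\text{for all }j\le p.$$
By (F3), its MLE satisfies $\|\hat\theta-\theta\|\le C(\sqrt{nq}+M)/n=o(1)$. Therefore, with a constant $C_1$ that does not depend on $M$,
$$\max_{j\notin\mathcal S}\frac{|U_j(\hat\theta)|}{\tau_j(\theta)}\le n\varrho+C_1(\sqrt{nq}+M),\qquad\|r(\hat\theta)\|\ge r_{i_0}(\hat\theta)=(1+o(1))\frac M\kappa .$$
Using (F2), we obtain
$$\sqrt{T_n/q}\le(1+o(1))\Big\{\frac{\kappa(\varrho N+C_1\sqrt n)}M+\frac{C_1\kappa}{\sqrt q}\Big\}.$$
The right side is eventually less than one for
$$M:=\big\lceil(1+\varepsilon)\kappa(\varrho N+C_1\sqrt n)\big\rceil=O(N).$$

Let $F$ be the event that the modified sample has $T_n\le q$. It does not involve $Y_{i_0}$, and $\mathbb P_\beta[F]\to1$. Also,
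$$\ln\mathbb P[Y_{i_0}=M]\ge-M\ln M-CM\ge-M\ln N-CN.$$
By independence, (F5) and (8),
$$\ln\mathbb P[T_n\le q]\ge\ln\mathbb P[F]+\ln\mathbb P[Y_{i_0}=M]\ge-(1+\varepsilon)e_n(\theta)-C(\sqrt n\ln n+N).$$
Choose $\theta$ so that $e_n(\theta)$ is within 1 of the infimum in (7). Then use (6) and let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 3

Put $\theta_0:=(\beta_1^*,0,\dots,0)$, $\ell:=\|\beta^*_{\mathcal A}\|_1\asymp1$ and $s_j:=\operatorname{sign}\beta_j^*$. For the global null, $\tau_j(\theta)=\kappa(\theta)=e^{\theta_1/2}$, and
$$T_n\le q\iff|\langle v_j,Y\rangle|\le\sqrt q\,\|Y-\bar Y\mathbf 1\|\ \text{ for all }j\ge2.\tag{9}$$
The divergence $\mathrm{KL}(\theta,\beta^*)$ is minimized at $\theta_0$, so $K_n=\Psi(\beta^*)-n\mu_0$. By (4),
$$\frac{d\mathbb P}{d\mathbb P_{\theta_0}}=\exp\Big\{-K_n+\sum_{j\in\mathcal A}\beta_j^*\langle v_j,Y\rangle\Big\}.\tag{10}$$

***Formula (3) and the transition at $a=1$.***

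Let $\beta^\circ$ attain the minimum in (3). It is feasible in (2) for every $\theta$, which gives $\mathcal E_n\ge\Psi(\beta^*)-\Psi(\beta^\circ)$.

Conversely, choose $\theta$ with $ne^{\theta_1}=\Psi(\beta^\circ)$. If $\beta$ is feasible in (2) and $x:=\beta_1-\beta_1^*$, then $\Psi(\beta)\ge e^x\Psi(\beta^\circ)$. Hence
$$G(\theta,\beta^*-\beta)\le\Psi(\beta^*)-(e^x-x)\Psi(\beta^\circ)\le\Psi(\beta^*)-\Psi(\beta^\circ).$$
This proves (3). Theorem 2 now gives
$$\Gamma_n=\Psi(\beta^\circ)-n\mu_0+o(n)=\mathrm{KL}(\theta_0,\beta^\circ)+o(n).$$

If $a\le1$, then $\lambda_n\ge\ell-o(1)$. Some $\beta$ feasible in (3) then has $\|\beta-\theta_0\|_1=o(1)$, so $\Gamma_n=o(n)$.

If $a>1$, then $\lambda_n\le(1-c)\ell$. With $w:=\sum_{j\in\mathcal A}s_jv_j$, near-orthogonality gives
$$\langle w,X(\beta^\circ-\theta_0)\rangle\ge n(\ell-\lambda_n-o(1))\ge cn.$$
Since $\|w\|^2\le Cn$, we get $\|X(\beta^\circ-\theta_0)\|^2\ge cn$. Thus $\Gamma_n\asymp n$ by (F1).

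***The upper bound for $a<1$.***

We have $\|Y-\bar Y\mathbf 1\|\le\|Y-\mu_0\mathbf 1\|$. So (9), (10) and Lemma 4 give
$$\Gamma_n\le\ln\mathbb E_{\theta_0}e^{t_n\|Y-\mu_0\mathbf 1\|}\le t_n\sqrt{n\mu_0}+\mu_0e^{t_n}+o(\sqrt n).$$
The first term dominates if $a<1/2$, and the second if $a>1/2$.

***The lower bounds for $a<1$.***

For $z\in\mathbb R^{\mathcal A}$ with $\|z\|=o(n)$, let $Q_z$ be the product Poisson law with mean
$$m:=\mu_0\mathbf 1+X_{\mathcal A}(X_{\mathcal A}^\top X_{\mathcal A})^{-1}z.$$
Then $m_i=\mu_0+O(\|z\|/n)$. Also $\langle v_j,m\rangle=z_j$ for $j\in\mathcal A$, while $\langle v_j,m\rangle=o(\|z\|)$ uniformly over the other $j\ge2$. By (10),
$$\mathrm{KL}(Q_z,\mathbb P)=K_n-\langle\beta^*_{\mathcal A},z\rangle+O(\|z\|^2/n).\tag{11}$$
Fix $\delta\in(0,1)$.

For $a<1/2$, take $z_j=(1-\delta)s_j\sqrt{nq\mu_0}$. Under $Q_z$ we have $\|Y-\bar Y\mathbf 1\|^2=n\mu_0(1+o_{\mathbb P}(1))$. So (9) holds with probability tending to one, by Chebyshev's inequality for $j\in\mathcal A$ and by (F4) for the other $j$. Now (F5) and (11) give
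$$\Gamma_n\ge(1-\delta)t_n\sqrt{n\mu_0}-O(q+\sqrt n).$$

For $1/2<a<1$, take $M=\lceil\mu_0e^{t_n}\rceil$, so that $\sqrt n=o(M)$ and $qM=o(n)$. Set
$$z_j=s_j(\sqrt q-\delta)M-MX_{1j}.$$
Draw $Y$ from $Q_z$ and overwrite $Y_1$ by $M$. The modified sample has $\|Y-\bar Y\mathbf 1\|\ge M-O_{\mathbb P}(1)$. For $j\in\mathcal A$ it satisfies
$$|\langle v_j,Y\rangle|=(\sqrt q-\delta)M+O_{\mathbb P}(\sqrt n).$$
By (F4), the remaining inner products in (9) are uniformly $o_{\mathbb P}(\sqrt qM)$. So (9) holds with probability tending to one.

Put $\zeta:=\sum_{j\in\mathcal A}\beta_j^*X_{1j}$. The definition of $z$ and Stirling's formula give
$$\langle\beta^*_{\mathcal A},z\rangle=(t_n-\delta\ell-\zeta)M,\qquad\ln\mathbb P[Y_1=M]=(1+\zeta-t_n)M+O(\ln n).$$
As in the proof of Theorem 2, independence, (F5) and (11) now yield $\Gamma_n\ge(1-\delta\ell-o(1))M$.

In both cases, let $\delta\downarrow0$. ∎

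### Proof of Theorem 4

Consider the averages $n^{-1}\sum_ix_ix_i^\top$, $n^{-1}\sum_ix_ix_i^\top\mathbb I\{\|x_i\|\le1\}$ and $n^{-1}U(\bar\theta)$. By the Chernoff bound, each lies within any fixed distance of its mean, except with exponentially small probability.

The first two averages then show that $cI\preceq n^{-1}X^\top D(\theta)^2X\preceq CI$ for $\|\theta-\bar\theta\|\le1$. The mean of the third vanishes on $\mathcal S$. It is not zero, because the population score vanishes only at $\beta^*$. Arguing as in (F3), for each small $\delta>0$ we obtain an event $\Omega$ with $\mathbb P[\Omega^c]\le e^{-c_\delta n}$ on which
$$\|\hat\theta-\bar\theta\|\le\delta,\qquad\max_{j\notin\mathcal S}\frac{U_j(\hat\theta)^2}{\tau_j(\hat\theta)^2}\asymp n^2.\tag{12}$$
In the logistic model, $r_i(\hat\theta)^2=\exp\{(1-2Y_i)x_i^\top\hat\theta\}$.

For the upper bound, let $\xi_i:=|x_i^\top\bar\theta|+\delta\|x_i\|$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/(2L^2)}$ [11]. Hence, for $z\ge C$,
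$$\mathbb P[\xi_i>z]\le\exp\Big(-\frac{(z-C)^2}{2(\omega+C\delta)^2}\Big).$$
On $\Omega$, the event $T_n\le q$ forces $\sum_ie^{\xi_i}\ge cn^2$. Then either some $\xi_i$ exceeds $(2-\delta)\ln n$, or at least $n^{\delta/2}$ of the $\xi_i$ exceed $\frac12\ln n$. Indeed, otherwise the sum is at most $n^{3/2}+n^{2-\delta/2}$.

The second possibility has probability at most $(n\,\mathbb P[\xi_1>\frac12\ln n])^{n^{\delta/2}}\le\exp(-n^{\delta/2})$. A union bound for the first gives
$$\ln\mathbb P[T_n\le q]\le-(1+o(1))\frac{(2-\delta)^2(\ln n)^2}{2(\omega+C\delta)^2}.$$

For the lower bound, fix $\varepsilon>0$ and let $x^\circ:=(2+\varepsilon)(\ln n)\Sigma\bar\theta/\omega^2$. The event $\{\|x_1-x^\circ\|\le1,\ Y_1=0\}$ has probability at least
$$\exp\Big(-\frac{(2+\varepsilon)^2(\ln n)^2}{2\omega^2}-C\ln n\Big),$$
which is much larger than $\mathbb P[\Omega^c]$. If $\delta$ is small enough, then on its intersection with $\Omega$ we have $r_1(\hat\theta)^2\ge n^{2+\varepsilon/2}$. There $T_n\le q$, by (12). Letting $\delta,\varepsilon\downarrow0$ completes the proof. ∎

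### Proof of Theorem 5

Lemma 3 gives the statement under the null and the lower bound on the Type 2 Error. Lemma 1 with $\gamma_\theta=\beta^*-\theta$ and $\Lambda=\sqrt{nL_n}$ gives
$$\ln\mathbb P[T_n^\circ\le q,\ \|\hat\theta\|\le R]\le-K_n+C\sqrt{nqL_n}+C\ln n=-K_n+o(n).$$
Lemma 2(b) handles the remaining samples. In the setting of Theorem 4, (12) gives $T_n^\circ\ge cn/L_n>q$ on $\Omega$. ∎

### Auxiliary lemmas

**Lemma 1 (Tilting)** *Fix $R$, and let $\Lambda=\Lambda_n\in(0,\infty]$. Let $F$ be the event that $\|\hat\theta\|\le R$ and*
$$|U_j(\hat\theta)|\le\sqrt q\,\tau_j(\hat\theta)\min\{\|r(\hat\theta)\|,\Lambda\}\quad\text{for all }j\notin\mathcal S.$$
*For any uniformly bounded family $(\gamma_\theta)$,*
$$\ln\mathbb P[F]\le\sup_{\|\theta\|\le R}\Big\{-G(\theta,\gamma_\theta)+\ln\mathbb E_{\beta^*-\gamma_\theta}\,e^{\sqrt q\,|\gamma_\theta|_\theta\min\{\|r(\theta)\|,\Lambda\}}\Big\}+C\ln n.$$

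*Proof.* Let $H:=\{\sum_iY_i\le n^2\}$. Then $\mathbb P[H^c]\le e^{-n^2+Cn}$, which is negligible because $G(\theta,\gamma_\theta)\le Cn$. On $H$, the functions $U_j$ and $\|r\|$ are bounded by $Cn^2$ and are $Cn^2$-Lipschitz on the ball of radius $R$.

Take an $n^{-4}$-net of this ball with at most $n^C$ points. On $F\cap H$, let $\theta$ be the net point nearest to $\hat\theta$. Since $U_{\mathcal S}(\hat\theta)=0$, (F2) gives
$$\langle\gamma_\theta,U(\theta)\rangle\le\sqrt q\,|\gamma_\theta|_\theta\min\{\|r(\theta)\|,\Lambda\}+1.$$
For each fixed net point, bound the probability of this inequality using (4). Then sum over the net. ∎

**Lemma 2 (Large null fits)** *For each $\varepsilon\in(0,1)$ there is $R$ such that:*

*(a) $G(\theta,-\theta)\ge(1-\varepsilon)K_n$ whenever $\|\theta\|\ge R$;*

*(b) $\mathbb P[\hat\theta\text{ does not exist or }\|\hat\theta\|>R]\le n^Ce^{-(1-\varepsilon)K_n}$;*

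*(c) $\min_{\|\theta\|\le R}\mathrm{KL}(\theta,\beta^*)\le(1+\varepsilon)K_n$.*

*Proof.* Let $|y|\le B^2$. Then $d(x,x+y)\le Cb''(x)$. In both models, $b''(x)/d(x,y)\to0$ as $|x|\to\infty$, uniformly in $y$. So there is $x_0\ge B^2$ such that
$$d(x,x+y)\le\tfrac\varepsilon2\,d(x,y)\quad\text{for }|x|\ge x_0.$$
For $|x|<x_0$, both $d(x,x+y)$ and $d(x,y)$ are at most some $C_\varepsilon$. By Assumption 3, we can choose $R$ so that, whenever $\|\theta\|\ge R$, at most $\varepsilon K_n/(2C_\varepsilon)$ indices have $|\eta_i(\theta)|<x_0$.

Summing over $i$ gives $G(\theta,-\theta)\ge(1-\frac\varepsilon2)\mathrm{KL}(\theta,\beta^*)-\frac\varepsilon2K_n$, which proves (a).

For (c), let $\|\theta\|>R$ and $\theta':=R\theta/\|\theta\|$. At indices with $|\eta_i(\theta')|\ge x_0$, passing from $\theta$ to $\theta'$ decreases the divergence, by (F1). The other indices contribute at most $\varepsilon K_n/2$ to $\mathrm{KL}(\theta',\beta^*)$.

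On the event in (b), the likelihood is maximized over the ball at a boundary point $\tilde\theta$, where $\langle\tilde\theta,U(\tilde\theta)\rangle\ge0$. On $H$, the nearest point $\theta$ of an $n^{-4}$-net of the sphere then has $\langle-\theta,U(\theta)\rangle\le1$. For fixed $\theta$, (4) bounds the probability of this inequality by $e^{1-G(\theta,-\theta)}$. Apply (a) and sum over the net. ∎

**Lemma 3 (Size and Stein's bound)** *For bounded $\theta$, under $\mathbb P_\theta$ we have $\|r(\hat\theta)\|^2/n\to1$ in probability and $\mathbb P_\theta[T_n\le q]\to1$. Further, if events $F_n$ satisfy $\liminf\mathbb P_\theta[F_n]>0$ along every bounded sequence $\theta$, then $\ln\mathbb P[F_n]\ge-(1+o(1))K_n$.*

*Proof.* By (F3), $\hat\theta-\theta=O_{\mathbb P}(n^{-1/2})$. Hence $\|r(\hat\theta)-r(\theta)\|=O_{\mathbb P}(1)$, and the first claim follows from the law of large numbers.

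Let $w_j:=v_j-X_{\mathcal S}u_j$, where $u_j$ is the minimizer in (F2). The entries of $w_j$ are uniformly bounded, $w_j^\top D(\theta)^2X_{\mathcal S}=0$, and $\operatorname{Var}_\theta\langle w_j,Y\rangle=n\tau_j(\theta)^2$. A Taylor expansion gives, uniformly in $j$,
$$U_j(\hat\theta)=\langle w_j,Y-\mu(\hat\theta)\rangle=\langle w_j,Y-\mu(\theta)\rangle+O(n\|\hat\theta-\theta\|^2).$$
The second claim now follows from (F2) and (F4). For the last claim, apply (F5) with $Q=\mathbb P_\theta$, where $\theta$ is the minimizer in Lemma 2(c), and let $\varepsilon\downarrow0$. ∎

**Lemma 4 (Exponential moment of a Poisson norm)** *Let the $Y_i$ be independent Poisson variables with means $m_i\le\bar m$, where $\bar m\asymp1$. Uniformly for $0\le t\le\ln n$,*
$$\ln\mathbb E\,e^{t\|Y-m\|}\le t\sqrt{n\bar m}+\bar me^t+o(\sqrt n).$$

*Proof.* Let $h:=n^{1/10}$ and $W:=\sum_i(Y_i-m_i)^2\,\mathbb I\{Y_i\le h\}$. The summands lie in $[0,h^2]$, and $\mathbb EW\le n\bar m$. Since $\sqrt W\le\sqrt{n\bar m}+(W-n\bar m)/(2\sqrt{n\bar m})$, Hoeffding's lemma gives
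$$\ln\mathbb Ee^{t\sqrt W}\le t\sqrt{n\bar m}+Ct^2h^4=t\sqrt{n\bar m}+o(\sqrt n).$$

List the counts exceeding $h$ as $y_1\ge\dots\ge y_k$, and put $y_{k+1}:=0$ and $c_l:=\sqrt l-\sqrt{l-1}$. The triangle inequality gives
$$\|Y-m\|\le\sqrt W+\|y\|\le\sqrt W+\sum_{l\le k}(y_l-y_{l+1})\sqrt l=\sqrt W+\sum_{l\le k}c_ly_l .$$
Sum over $k$ and over the positions and values of these counts. For each such choice, $W$ equals its partial sum over the other positions. That partial sum is independent of the listed counts and never exceeds $W$. Therefore
$$\mathbb Ee^{t\|Y-m\|}\le\mathbb Ee^{t\sqrt W}\sum_{k\ge0}\prod_{l\le k}f_l,\qquad f_l:=n\sum_{y>h}\frac{(\bar me^{tc_l})^y}{y!}.$$

For $l>100$ we have $e^{tc_l}\le n^{1/20}$. Since $y!\ge(y/e)^y$, each term of the sum is then at most $2^{-y}$, and so $f_l\le1/2$. For $l\le100$ we use $f_l\le n\exp(\bar me^{tc_l})$. It follows that
$$\ln\sum_{k\ge0}\prod_{l\le k}f_l\le C\ln n+\bar m\sum_{l\le100}e^{tc_l}.$$
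Finally, $c_1=1$, while $e^{tc_l}\le n^{\sqrt2-1}=o(\sqrt n)$ for $l\ge2$. ∎
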